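# Good Incentives Can Be Learned Without a Causal Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A published classifier can lead people to improve, or only to look better. Miller, Milli, and Hardt showed that designing classifiers of the first kind from observational data is as hard as causal discovery. We ask what becomes possible when the decision-maker can experiment with the classifier, but knows neither the causal model nor anyone's costs. Suppose agents have $d$ features and arbitrary, heterogeneous, strongly convex costs. We give a single randomized experiment that estimates, to within $\varepsilon$, the improvement caused by every member of a class $\mathcal F$ of classifiers that are less curved than the costs. It uses $O(\varepsilon^{-(d+2)}\log|\mathcal F|)$ agents, or $O(\varepsilon^{-(2d+2)})$ for the class of all such classifiers, and both rates are optimal. Confounding and effect heterogeneity are unrestricted. An online version has nearly optimal regret against adversarial populations. The curvature condition is sharp: beyond it, no number of agents suffices. Finally, when confounding is additive and costs are smooth, we learn the nonlinear causal mechanism and first-best incentives from polynomially many agents in any dimension.

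## 1 Introduction

People adapt to the rules that score them. Some adaptations change the quality being scored, and others change only the score. Miller, Milli, and Hardt (2020) formalized this distinction and posed the *good incentives problem*: find a classifier whose deployment raises the true label. They proved that an oracle for this problem can orient the edges of a causal graph. In general, then, observational data cannot solve it.

A decision-maker has more than observational data, because she chooses the classifier. But she cannot assign features to anyone. She sees only what each agent decides to present, and that decision depends on private costs that may be confounded with the label. Existing guarantees for learning from such responses assume linear models, restrict confounding or costs, or deteriorate exponentially with the number of parameters of the classifier.

We show that the problem can be solved with no causal assumption beyond Lipschitz continuity, and we determine the limits of this approach.

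### 1.1 One Experiment for All Classifiers

Our starting point is that a best response is a local event. Whether an agent with a convex cost stops at $x$ depends only on the gradient of the classifier at $x$. How densely agents accumulate near $x$ depends, in addition, only on the Hessian, and the dependence is through a determinant. We therefore publish a classifier with a random slope and a small random ripple. The gradient and Hessian at the observed response then play the role of a propensity score.

The result is an exact importance-weighting identity in which the agent's cost never appears. It shows that $O(\varepsilon^{-(d+2)}\log|\mathcal F|)$ agents suffice to evaluate a whole class $\mathcal F$ (Theorem 4.1). In fixed dimension, polynomially many agents suffice to find a nearly best classifier among *all* sufficiently smooth ones. Treating a cover of that class as a set of bandit arms would take $\exp(\Theta(\varepsilon^{-d}))$ agents. The identity holds agent by agent, so it also gives a regret bound against adversarial arrivals (Theorem 4.2).

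### 1.2 Curvature and Dimension

Both guarantees are essentially tight (Theorem 5.1). They require the classifier to be less curved than the costs. If slightly more curvature is allowed, no procedure finds good incentives with probability noticeably above one half, even with one feature and arbitrarily many agents (Theorem 5.2).

The exponential dependence on $d$ disappears when confounding is additive and costs are smooth. Our experiment then yields a loss function whose expected value is minimized by the causal mechanism. Minimizing it repeatedly gives first-best incentives with a number of agents polynomial in $d$ (Theorem 6.1).

### 1.3 Related Work

Our agent model follows Hardt et al. (2016) and Dong et al. (2018). Kleinberg and Raghavan (2019) and Haghtalab et al. (2020) design incentives when the effects of effort are known. Shavit et al. (2020), Bechavod et al. (2021), and Harris et al. (2022) learn these effects from deployments in linear models. Harris et al. use the classifier as an instrument and leave the nonlinear case open. Yan et al. (2023) handle nonlinear models, given the skeleton of the graph, no hidden confounders, and structured costs.

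For general performative prediction (Perdomo et al., 2020), Jagadeesan et al. (2022) obtain regret $\tilde O(T^{(p+1)/(p+2)})$, where the zooming dimension $p$ can equal the number of model parameters. For best-responding agents we replace $p$ by the number of features. Munro (2025) optimizes parametric rules by experiment, and Chen et al. (2024) learn a response model through a low-dimensional summary of the policy. Vo et al. (2026) study off-policy evaluation with strategic agents. They elicit the original features and fit a parametric cost model, and we do neither.

Several of our ideas have precedents. Blomquist et al. (2015) showed that, for a single good and a convex budget set, the distribution of choices depends on a tax schedule only locally. Saez (2010) inferred responsiveness from bunching. Lemma 2.1 is the change of variables behind the Kac–Rice formula (Azaïs and Wschebor, 2009). Our online algorithm adapts EXP4 (Auer et al., 2002) and its smoothed version (Krishnamurthy et al., 2019). Section 6 integrates by parts as in score matching (Hyvärinen, 2005). To our knowledge, the experiment, the weighting identity, and the resulting guarantees are new.

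## 2 Convex Background

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $B_r$ for the ball of radius $r$ about the origin, with volume $|B_r|$. For a function $f$ and a vector $b$, we write $f+b$ for $x\mapsto f(x)+\langle b,x\rangle$.

Let $c:\mathbb R^d\to\mathbb R\cup\{\infty\}$ be proper, lower semicontinuous, and $m$-strongly convex. If $f$ is $C^2$ and $\sup\|\nabla^2f\|\le\lambda<m$, then $f-c$ has a unique maximizer $\Delta(f)$. It is characterized by $\nabla f(x)\in\partial c(x)$. Strong monotonicity of $\partial c$ gives, for any other $f'$ with $\sup\|\nabla^2f'\|<m$,

$$|\Delta(f)-\Delta(f')|\le\frac{|\nabla(f-f')(\Delta(f'))|}{m-\lambda}.\tag{1}$$

Let $R(z)$ be the maximizer of $\langle z,x\rangle-c(x)$. The map $R$ is the gradient of the convex conjugate of $c$ and is $(1/m)$-Lipschitz. Its Jacobian $M(z)$ exists almost everywhere, is symmetric, and satisfies $0\preceq M\preceq I/m$. Define

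$$J(A,z)=\det(I-AM(z)).$$

**Lemma 2.1.** *If $f$ is $C^2$ and $\sup\|\nabla^2f\|<m$, then for every measurable $\Phi$ that is nonnegative or makes either side absolutely integrable,*

$$\int\Phi(\Delta(f+b),b)\,db=\int\Phi\big(R(z),\,z-\nabla f(R(z))\big)\,J\big(\nabla^2f(R(z)),z\big)\,dz .$$

*Proof.* The map $b(z)=z-\nabla f(R(z))$ is the identity minus a contraction, so it is a bi-Lipschitz bijection of $\mathbb R^d$. Its Jacobian matrix is $I-\nabla^2f(R(z))M(z)$ almost everywhere. This matrix has positive determinant because $\|\nabla^2f\,M\|<1$. Since $\nabla f(R(z))+b(z)=z\in\partial c(R(z))$, we have $\Delta(f+b(z))=R(z)$. Now change variables. ∎

## 3 A Framework for Experimenting with Incentives

### 3.1 The Agent Model

Consider a lender who publishes a scoring rule. Applicants differ in how easily they can reduce their debt or lengthen their credit history, and in how much doing so affects repayment.

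**Definition 3.1 (Agent).** An agent is a pair $(c,y)$. The *cost* $c:\mathbb R^d\to[0,\infty]$ is lower semicontinuous and $1$-strongly convex, and vanishes at her initial features $x_0$. The *label function* $y:\mathbb R^d\to[0,1]$ is $1$-Lipschitz. Facing a classifier $f$, she presents the maximizer $X=\Delta(f)$ of $f-c$. Her label $Y\in[0,1]$ has mean $y(X)$, conditional on the agent, the past, and the decision-maker's random choices.

The decision-maker observes only $(X,Y)$. Costs may have kinks, and infinite values encode constraints such as immutable features. A *population* is a distribution over agents. It is *bounded* if $|x_0|\le1$ for every agent.

We evaluate real-valued classifiers from the set

$$\mathcal F_\lambda=\{f\in C^2(\mathbb R^d):\ |\nabla f|\le1,\ \|\nabla^2f\|\le\lambda\}.$$

The strong convexity constant fixes the unit of reward, so $\lambda<1$ says that classifiers are less curved than costs. We assume $0<\lambda<1$ except in Section 5.2. Until Section 6, $C$ and $c_0$ denote positive constants that depend only on $d$ and $\lambda$.

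### 3.2 The Causal Model

In a structural causal model, $y(x)$ is the expected counterfactual label of the agent were she to present $x$, given what she knows about herself. We place no restriction on the joint distribution of $c$ and $y$. The model may thus have any graph, hidden confounders, features downstream of the label, and effects that vary with costs.

Following Miller et al. (2020), the *improvement* of $f$ is

$$I(f)=\mathbb E\big[y(\Delta(f))-y(x_0)\big].$$

### 3.3 The Experiment

Let $v_k$ range over the $d(d+1)/2$ unit vectors $e_i$ and $(e_i+e_j)/\sqrt2$ with $i<j$. Put $\beta=(1-\lambda)/(3d)$ and

$$S(u)=\beta\sum_ku_kv_kv_k^\top .$$

Every symmetric matrix $A$ equals $S(u(A))$ for a unique vector $u(A)$. The entries of $\beta u(A)$ are the numbers $2A_{ij}$ and $A_{ii}-\sum_{j\ne i}A_{ij}$. Hence $\sum_k|u_k(A)|\le2d^{3/2}\|A\|/\beta$.

**Definition 3.2 (Perturbed classifier).** Fix $r\in(0,1]$, and set $r'=(1+1/d)r$ and $\omega=d^2/r$. Draw $b$ uniformly from $B_{r'}$, and independently draw i.i.d. uniform phases $\alpha_k\in[0,2\pi)$. Let

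$$\sigma_k(x)=\sqrt2\cos(\omega\langle v_k,x\rangle+\alpha_k),\qquad\zeta(x)=-\frac{\beta}{\omega^2}\sum_k\sigma_k(x).$$

To *perturb* a base classifier $h$ is to publish $F=h+\zeta+b$, with fresh randomness for each agent. We record $X$, $Y$, $Z=\nabla F(X)$, and $\sigma(X)$.

The ripple $\zeta$ has Hessian $S(\sigma(x))$. Since $\|\sum_kv_kv_k^\top\|=d$, we have

$$\|\nabla^2\zeta\|\le(1-\lambda)/2,\qquad|\nabla\zeta|\le r/d .$$

For each fixed $x$, the vector $\sigma(x)$ has the same distribution. Let $\tau$ be a random vector with this distribution. Its coordinates are independent, with mean $0$ and variance $1$.

At the point $X$ that the agent chooses, the distribution of $\sigma$ is tilted. The next lemma identifies the tilt.

**Lemma 3.3.** *Fix an $m$-strongly convex cost and a $C^2$ base $h$ with $\sup\|\nabla^2h\|+(1-\lambda)/2<m$. Let $\Phi(x,z,\sigma)$ be bounded and measurable, and vanish unless $|z-\nabla h(x)|\le r$. Then, writing $R=R(z)$,*

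$$\mathbb E\,\Phi(X,Z,\sigma(X))=\frac1{|B_{r'}|}\int\mathbb E_\tau\Big[\Phi(R,z,\tau)\,J\big(\nabla^2h(R)+S(\tau),z\big)\Big]dz .$$

*Proof.* Fix the phases and apply Lemma 2.1 to $h+\zeta$. The slope $b=z-\nabla h(R)-\nabla\zeta(R)$ produces $X=R$ and $Z=z$. Wherever $\Phi\ne0$ we have $|b|\le r+r/d$, so the density of $b$ equals $1/|B_{r'}|$ there. The conditional expectation given the phases is therefore

$$\frac1{|B_{r'}|}\int\Phi(R,z,\sigma(R))\,J\big(\nabla^2h(R)+S(\sigma(R)),z\big)\,dz .$$

Average over the phases and exchange the integrals. The point $R(z)$ does not depend on the phases, so $\sigma(R(z))$ is distributed as $\tau$. ∎

Each matrix $v_kv_k^\top$ has rank one, so $u\mapsto J(A_0+S(u),z)$ is affine in each coordinate of $u$. Any such multi-affine function $P$ satisfies $\mathbb E[P(\tau)\prod_k(1+u_k\tau_k)]=P(u)$, as one checks on monomials. Define

$$\Pi(A,\sigma)=\prod_k\big(1+u_k(A)\sigma_k\big).$$

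Then for all symmetric $A_0$ and $A$,

$$\mathbb E_\tau\big[\Pi(A,\tau)\,J(A_0+S(\tau),z)\big]=J(A_0+A,z).\tag{2}$$

Thus we can replace the curvature we published by any other curvature, without knowing $M$. Taking $A_0=0$ and reading off the terms of degree zero and one in $A$ gives

$$\mathbb E_\tau J(S(\tau),z)=1,\qquad\mathbb E_\tau\big[\langle u(A),\tau\rangle\,J(S(\tau),z)\big]=-\operatorname{tr}(AM(z)).\tag{3}$$

## 4 One Experiment Evaluates Every Classifier

### 4.1 Learning Good Incentives

Let $Q_0$ be the distribution of a linear classifier whose slope is uniform on $B_3$.

**Theorem 4.1.** *Let $\varepsilon,\delta\in(0,1/2]$. Publish independent perturbed draws from $Q_0$, with $r=(1-\lambda)\varepsilon/8$, to $n$ agents drawn independently from any population. The data yield estimates $\hat I$ such that, with probability at least $1-\delta$,*

$$\sup_{f\in\mathcal F}|\hat I(f)-I(f)|\le\varepsilon$$

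*in each of the following cases.*

*(a) $\mathcal F\subset\mathcal F_\lambda$ is finite and $n\ge C\varepsilon^{-(d+2)}\log(|\mathcal F|/\delta)$.*

*(b) $\mathcal F=\mathcal F_\lambda$, the population is bounded, and $n\ge C\varepsilon^{-(2d+2)}+C\varepsilon^{-(d+2)}\log(1/\delta)$.*

This solves the good incentives problem up to a margin. A maximizer $\hat f$ of $\hat I$ is within $2\varepsilon$ of optimal. If $\hat I(\hat f)>\varepsilon$, it incentivizes improvement. Otherwise no classifier in $\mathcal F$ has improvement above $2\varepsilon$.

The decision-maker can also learn as she deploys. Fix an arbitrary sequence of agents $(c_t,y_t)$, $t\le T$, with response maps $\Delta_t$. Define *regret* as

$$\max_{f\in\mathcal F}\sum_ty_t(\Delta_t(f))-\mathbb E\sum_tY_t .$$

**Theorem 4.2.** *For every finite $\mathcal F\subset\mathcal F_\lambda$ with $|\mathcal F|\ge2$, there is a procedure whose regret on every sequence of agents is at most*

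$$C\,T^{\frac{d+1}{d+2}}(\log|\mathcal F|)^{\frac1{d+2}}.$$

*If all agents have $|x_0|\le1$, regret $CT^{(2d+1)/(2d+2)}$ is achievable against all of $\mathcal F_\lambda$.*

### 4.2 A Propensity Score for Strategic Agents

Both theorems follow from one identity. Draw the base $h$ from a known distribution $Q$ on $C^2$ functions with $\|\nabla^2h\|\le\lambda$, and perturb it. Assume $Q\ge\gamma Q_0$ for some $\gamma>0$. Define

$$\chi_h(x,z)=\mathbb I\big[|z-\nabla h(x)|\le r\big],\qquad\pi(x,z)=\mathbb E_{h\sim Q}\,\chi_h(x,z).$$

For a target $f\in\mathcal F_\lambda$, define the weight

$$W_f=\Big(1+\frac1d\Big)^d\,\frac{\chi_h(X,Z)\,\chi_f(X,Z)}{\pi(X,Z)}\;\Pi\big(\nabla^2f(X)-\nabla^2h(X),\,\sigma(X)\big).$$

We set $W_f=0$ when $\chi_f=0$. When $\chi_f=1$ we have $|Z|\le2$, so $\pi\ge\gamma(r/3)^d$. The weight can be negative. It is computed entirely from the published classifier, the target, and the observed features.

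**Proposition 4.3.** *For every agent and every $f\in\mathcal F_\lambda$, with $\xi$ uniform on $B_r$,*

$$\mathbb E[W_fY]=\mathbb E_\xi\,y(\Delta(f+\xi)).$$

*This quantity is within $r/(1-\lambda)$ of $y(\Delta(f))$. Moreover,*

$$|W_f|\le\frac{C}{\gamma r^d},\qquad\mathbb E\,W_f^2\le\frac C{r^d}\int\frac{\chi_f}{\pi}(R(z),z)\,dz .$$

*Proof.* Condition on $h$ and replace $Y$ by its conditional mean $y(X)$. Lemma 3.3 with $m=1$, followed by (2), gives

$$\mathbb E[W_fY\mid h]=\frac1{|B_r|}\int\frac{\chi_h\chi_f}{\pi}(R,z)\;y(R)\,J(\nabla^2f(R),z)\,dz .$$

Averaging over $h$ turns $\chi_h$ into $\pi$, which cancels. By Lemma 2.1 with $\Phi(x,b)=y(x)\,\mathbb I[|b|\le r]$, the remaining expression is $\mathbb E_\xi\,y(\Delta(f+\xi))$. The bias bound follows from (1).

The factor $\Pi$ is bounded by a constant, which gives the bound on $|W_f|$. It also gives $W_f^2\le C\chi_h\chi_f/\pi^2$. Apply Lemma 3.3 to the right side, use $J\le2^d$, and average over $h$. ∎

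*Proof of Theorem 4.1.* Take $Q=Q_0$. We have $J(\nabla^2f,z)\ge(1-\lambda)^d$, so Lemma 2.1 gives $\int\chi_f(R(z),z)\,dz\le Cr^d$. By Proposition 4.3, both $|W_fY|$ and $\mathbb E(W_fY)^2$ are at most $Cr^{-d}$.

Let $\hat V(f)$ be the sample mean of $W_fY$. Bernstein's inequality and a union bound show that, for $n$ as in (a), every $\hat V(f)$ with $f\in\mathcal F\cup\{0\}$ is within $\varepsilon/8$ of its expectation with probability at least $1-\delta$. The bias is at most $\varepsilon/8$. Since $\Delta(0)=x_0$, the estimate $\hat I(f)=\hat V(f)-\hat V(0)$ has error at most $\varepsilon/2$.

For (b), inequality (1) shows that all responses to $\mathcal F_\lambda$ lie in $B_2$. The gradients of members of $\mathcal F_\lambda$ are bounded and Lipschitz. They therefore have an $\eta$-cover in the supremum norm on $B_2$ of size $\exp(C\eta^{-d})$, with centers in the class (Kolmogorov and Tikhomirov, 1959). By (1), replacing $f$ with its center changes $I$ by at most $\eta/(1-\lambda)$. Take $\eta=(1-\lambda)\varepsilon/2$ and apply (a) to the centers. ∎

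*Proof of Theorem 4.2.* We may assume $\log|\mathcal F|\le T$, since regret is at most $T$. Set

$$r=\tfrac12\big(\log|\mathcal F|/T\big)^{1/(d+2)}.$$

Maintain a distribution $P_t$ on $\mathcal F$, initially uniform. In round $t$, use $Q=(1-r)P_t+rQ_0$ and compute $G_t(f)=W_fY_t$ for every $f$. Then update $P_{t+1}(f)\propto P_t(f)e^{\eta G_t(f)}$.

By Proposition 4.3 we can take $\eta=c_0r^{d+1}$ with $|\eta G_t|\le1$. Using $e^x\le1+x+x^2$ for $|x|\le1$, the usual potential argument gives, for every $f$,

$$\sum_tG_t(f)-\sum_t\langle P_t,G_t\rangle\le\frac{\log|\mathcal F|}\eta+\eta\sum_t\langle P_t,G_t^2\rangle .$$

The function $\sum_fP_t(f)\chi_f$ is at most $2\pi(x,z)$ and vanishes for $|z|>2$. The second-moment bound thus gives $\mathbb E\langle P_t,G_t^2\rangle\le Cr^{-d}$.

Given the past, $G_t(f)$ has mean within $Cr$ of $y_t(\Delta_t(f))$. The perturbation changes gradients by at most $3r$, and $Q_0$ is used with probability $r$. So by (1), the conditional mean of $Y_t$ is within $Cr$ of that of $\langle P_t,G_t\rangle$. The regret is therefore at most

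$$Cr^{-(d+1)}\log|\mathcal F|+CrT,$$

which is the first claim. For the second, run the procedure on the cover from the previous proof, with radius $T^{-1/(2d+2)}$. ∎

The same experiment also measures accuracy. For binary labels and a loss $\ell\in[0,1]$ that is Lipschitz in the prediction, replace $Y$ by $\ell(f(X),Y)$. Its conditional mean is again Lipschitz in $X$, so Theorem 4.1(a) holds for the performative risk.

The ripple cannot be dropped. Linear classifiers, with any slopes and any number of agents, may reveal nothing about good incentives.

**Example 4.4.** Let $d=1$ and let $x_0$ be uniform on $[-1,1]$. Independently, let the cost be $(x-x_0)^2/(2a)$ with $a$ uniform on $\{1,\frac12\}$. Let $\psi\ge0$ be a small smooth bump supported in $(-\frac14,\frac14)\times(0,\frac12)$, and fix $s\in\{\pm1\}$. Labels are Bernoulli with

$$y(x)=\tfrac12\pm s\,\psi\big(x,(x-x_0)/a\big),$$

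where the sign is $+$ for $a=1$ and $-$ for $a=\frac12$.

Under $f\in\mathcal F_\lambda$, or under a linear $f$, each kind of agent has response density $(1-af''(x))/2$ wherever $\psi(x,f'(x))\ne0$. If $f$ is linear, the two kinds cancel and $Y$ is a fair coin given $X$, whatever $s$ is. Yet

$$I(f)=-\frac s8\int\psi(x,f'(x))\,f''(x)\,dx .$$

Good incentives exist for each $s$, and the two sets of good incentives are disjoint.

## 5 Curvature Determines What Can Be Learned

The lower bounds in this section apply to adaptive procedures that may publish any upper semicontinuous classifier to which best responses exist. Ties are broken by a fixed rule that ignores labels.

### 5.1 The Rates Are Optimal

**Theorem 5.1.**

*(a) Let $\varepsilon$ be sufficiently small and let $N$ be an integer with $\log(1/\varepsilon)\le N\le c_0\varepsilon^{-d}$. There is a class $\mathcal F\subset\mathcal F_\lambda$ with $\log|\mathcal F|\le CN$ such that estimating all its improvements to within $\varepsilon$, with probability $2/3$ on every bounded population, requires $c_0N\varepsilon^{-(d+2)}$ agents. In particular, $\mathcal F_\lambda$ requires $\Omega(\varepsilon^{-(2d+2)})$ agents.*

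*(b) For every integer $1\le N\le c_0T$, there is a class $\mathcal F\subset\mathcal F_\lambda$ with $\log|\mathcal F|\le CN\log T$ on which every procedure has regret at least $c_0T^{(d+1)/(d+2)}N^{1/(d+2)}$ for some sequence of agents.*

The proof, in Appendix A, uses only known quadratic costs. Thus not knowing the costs does not worsen the rates.

### 5.2 Beyond the Threshold, No Sample Size Suffices

Once the classifier can be more curved than the cost, agents can jump. An observed response then says too little about the alternatives the agent rejected.

**Theorem 5.2.** *Let $\lambda>1$ and $d\ge1$. For every $n$ and every procedure that observes $n$ agents and outputs a classifier $\hat f$, there is a bounded population such that*

$$\sup_{f\in\mathcal F_\lambda}I(f)\ge\tfrac1{20}\qquad\text{and}\qquad\Pr\big[I(\hat f)>0\big]\le0.51 .$$

*This holds even if the procedure knows the distribution of costs.*

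*Proof.* We hide $N$ bits in each agent's cost and let her causal effect depend on the parity of two of them. There are about $N^2/2$ candidate pairs, but any classifier produces only $2N$ different responses.

Take $d=1$; further features can be made immutable. We may assume $\lambda\le2$, and we put $\mu=(1+\lambda)/2$. Let $\psi_1,\dots,\psi_N$ be smooth bumps with values in $[0,1]$, maximum $1$, and disjoint supports in $[0.24,0.26]$. An agent has a uniformly random type $\theta\in\{0,1\}^N$ and cost

$$c_\theta(x)=\frac{\mu x^2}2-\eta\sum_k\theta_k\psi_k(x)\quad\text{on }[0,\tfrac12],$$

with infinite cost elsewhere. For small $\eta>0$ this cost is $1$-strongly convex, with $x_0=0$. Ties are broken toward the smallest point.

A population is indexed by a pair $i<j$ and a sign $s$. Let $\varphi_{ij}=(-1)^{\theta_i+\theta_j}$. Labels are Bernoulli with

$$y(x)=\tfrac12+s\,\varphi_{ij}\,(x-\tfrac14)\quad\text{on }[0,\tfrac12],$$

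extended by constants outside this interval. Thus $I(f)=s\,\mathbb E[\varphi_{ij}(\Delta(f)-\frac14)]$.

*Good incentives exist.* Let $\psi_*:[0,\frac12]\to[0,1]$ be smooth, vanish on $[0.24,0.26]$, and equal $1$ only at $(1+s)/4$. Define

$$f(x)=\frac{\mu x^2}2+\eta\Big(\tfrac32\psi_*+\psi_i+\psi_j\Big)(x)\quad\text{on }[0,\tfrac12].$$

For small $\eta$ this extends to a member of $\mathcal F_\lambda$. An agent with $\theta_i=\theta_j=0$ moves to $(1+s)/4$. Every other agent moves into $[0.24,0.26]$. Hence $I(f)\ge\frac1{16}-\frac34\cdot0.01>\frac1{20}$.

*They cannot be found.* Cover $[0,\frac12]$ by $N$ closed intervals, such that all bumps except $\psi_k$ vanish on the $k$th. For any published classifier, the agent's best point in the $k$th interval depends only on $\theta_k$. So $X$ takes at most $2N$ values as $\theta$ varies.

Conditional expectation given $X$ is therefore an orthogonal projection of rank at most $2N$. The functions $\varphi_{ij}$ are orthonormal, so

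$$\sum_{i<j}\mathbb E\big[\mathbb E[\varphi_{ij}\mid X]^2\big]\le2N .$$

Let $P_0$ be the law of the transcript when labels are replaced by fair coins. Let $P_{ijs}$ be its true law. Given the published classifier, $X$ has the same distribution under both. For $|t|\le\frac14$, the KL divergence from a fair coin to a coin with mean $\frac12+t$ is at most $4t^2$. By the chain rule,

$$\sum_{i<j}\max_s\mathrm{KL}(P_0\,\|\,P_{ijs})\le n\cdot\tfrac14\cdot2N .$$

Some pair thus has divergence at most $n/(N-1)$ for both signs. With $N=5000n+1$, Pinsker's inequality bounds both total variation distances by $0.01$.

Changing $s$ negates $I$. So for one of the two signs, the event $I(\hat f)>0$ has $P_0$-probability at most $\frac12$. ∎

## 6 Additive Confounding Reduces Incentive Design to Supervised Learning

Theorem 5.1 shows that some structure is needed in high dimension. We use the standard assumption of instrumental variable regression.

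**Assumption 6.1.** Every agent has $y=g+U$, where $g$ is an unknown member of a known finite class $\mathcal G\subset\mathcal F_\lambda$. The number $U$ varies across agents and may depend arbitrarily on the cost. The population is bounded, and each cost is finite with a $\Lambda$-Lipschitz gradient.

Define *welfare* as improvement net of effort:

$$\mathrm{Wel}(f)=I(f)-\mathbb E\,c(\Delta(f)).$$

Publishing $g$ makes every agent maximize $y-c$. So $\mathrm{Wel}(g)$ is the first-best value, which could not be exceeded even by dictating each agent's features. In this section, constants depend only on $\lambda$ and $\Lambda$.

**Theorem 6.1.** *Under Assumption 6.1, for $\varepsilon,\delta\in(0,1/2]$, there is a procedure that uses $t=O(\log(1/\varepsilon))$ batches of*

$$O\big(d^7\varepsilon^{-3}\log(t|\mathcal G|/\delta)\big)$$

*agents and solves one empirical risk minimization over $\mathcal G$ per batch. With probability at least $1-\delta$, it outputs $f\in\mathcal F_\lambda$ with*

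$$\mathrm{Wel}(f)\ge\mathrm{Wel}(g)-\varepsilon,\qquad\mathbb E\big|\nabla(f-g)(\Delta(f))\big|^2\le C\varepsilon .$$

The second conclusion says that $f$ recovers the causal effect of every feature at the points the agents choose. No completeness condition on an instrument is needed.

We first construct the loss. Perturb a base $h\in\mathcal F_\lambda$ and let $w=Z-\nabla h(X)$. Let $p$ be the probability density

$$p(w)=\frac{d+2}{2|B_r|}\Big(1-\frac{|w|^2}{r^2}\Big)_+ .$$

For $\phi\in\mathcal F_\lambda$, define

$$D_\phi=|B_{r'}|\Big(p(w)\,\big\langle u(\nabla^2\phi(X)),\sigma(X)\big\rangle-\big\langle\nabla p(w),\nabla\phi(X)\big\rangle\Big),$$

$$\ell(\phi)=D_\phi\,\big(\phi(X)-\phi(0)-2Y\big).$$

Let $R_h(w)=\Delta(h+w)$, with Jacobian $M_h(w)$. Define a seminorm by

$$\|\phi\|_h^2=\mathbb E\int p(w)\,\nabla\phi(R_h)^\top M_h\,\nabla\phi(R_h)\,dw,$$

where the expectation is over the population.

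**Proposition 6.2.** *Under Assumption 6.1,*

$$\mathbb E\,\ell(\phi)=\|\phi-g\|_h^2-\|g\|_h^2,\qquad|\ell(\phi)|\le Cd^{7/2}/r .$$

*Proof.* Fix an agent and a $C^1$ function $G$. Apply Lemma 3.3 to the $(1-\lambda)$-strongly convex cost $c-h$, with base $0$, and use (3). This gives

$$\mathbb E[D_\phi G(X)]=-\int\Big(p\,\operatorname{tr}\big(\nabla^2\phi(R_h)M_h\big)+\big\langle\nabla p,\nabla\phi(R_h)\big\rangle\Big)G(R_h)\,dw .$$

The expression in parentheses is the divergence of the vector field $p\,\nabla\phi(R_h)$, which is Lipschitz and compactly supported. Integrating by parts,

$$\mathbb E[D_\phi G(X)]=\int p\;\nabla\phi(R_h)^\top M_h\,\nabla G(R_h)\,dw .$$

Take $G=\phi-\phi(0)-2y$. Its gradient is $\nabla\phi-2\nabla g$, so the confounder has disappeared. Averaging over agents and completing the square proves the identity.

For the bound, $D_\phi\ne0$ implies $|Z|\le2$, and hence $|X|\le3$ by (1). Also $|B_{r'}|\,p\le Cd$, $|B_{r'}|\,|\nabla p|\le Cd/r$, and $\sum_k|u_k(\nabla^2\phi)|\le Cd^{5/2}$. ∎

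*Proof of Theorem 6.1.* Each batch estimates $\nabla g$ where the agents currently are, and then moves the classifier toward the estimate. Put $m=1-\lambda$, $L=\Lambda+1$, and $\gamma=m^2/(2L^2)$. Start from $h=0$. In each batch, perturb $h$, let $\hat\phi$ minimize the empirical mean of $\ell$ over $\mathcal G$, and replace $h$ by

$$h'=(1-\gamma)h+\gamma\hat\phi\in\mathcal F_\lambda .$$

*Estimation.* By Proposition 6.2 and Hoeffding's inequality, batches of size $Cd^7r^{-6}\log(t|\mathcal G|/\delta)$ ensure $\|\hat\phi-g\|_h^2\le r^2$ in every batch, with probability at least $1-\delta$. Since $c-h$ is $L$-smooth, $M_h\succeq I/L$. Moreover $|R_h(w)-\Delta(h)|\le r/m$ on the support of $p$, and $\nabla(\hat\phi-g)$ is $2$-Lipschitz. Therefore

$$\mathbb E\big|\nabla(\hat\phi-g)(\Delta(h))\big|^2\le Cr^2.\tag{4}$$

*Descent.* Fix an agent. Let $x=\Delta(h)$, $x'=\Delta(h')$, and $\Psi=c-g$. Define

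$$e=\nabla(g-h)(x)=-\nabla\Psi(x),\qquad q=\nabla(\hat\phi-g)(x),\qquad v=e+q .$$

The function $c-h'$ is $m$-strongly convex and $L$-smooth. Its gradient is $-\gamma v$ at $x$ and $0$ at $x'$. Hence $|x'-x|\le\gamma|v|/m$ and, by cocoercivity, $\langle v,x'-x\rangle\ge\gamma|v|^2/L$. Smoothness of $\Psi$ gives

$$\Psi(x')-\Psi(x)\le-\frac{\gamma|v|^2}L+\frac{\gamma|q||v|}m+\frac{L\gamma^2|v|^2}{2m^2}\le-\frac{\gamma|v|^2}{2L}+\frac{\gamma L|q|^2}{m^2}.$$

Strong convexity of $\Psi$ gives

$$|v|^2\ge\tfrac12|e|^2-|q|^2\ge m\big(\Psi(x)-\min\Psi\big)-|q|^2 .$$

The welfare gap $\Gamma(h)=\mathrm{Wel}(g)-\mathrm{Wel}(h)$ equals $\mathbb E[\Psi(x)-\min\Psi]$. Combining the last two displays with (4),

$$\Gamma(h')\le\Big(1-\frac{\gamma m}{2L}\Big)\Gamma(h)+Cr^2 .$$

Initially $\Gamma(0)\le1/(2m)$. Taking $r^2=c_0\varepsilon$ and $t=O(\log(1/\varepsilon))$ gives $\Gamma\le\varepsilon$. The second conclusion follows from $|e|^2\le2L(\Psi(x)-\min\Psi)$. ∎

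## 7 Discussion

Incentive design is a causal inference problem, as Miller et al. (2020) showed. Our results show that strategic responses also supply the data needed to solve it. When classifiers are less curved than costs, randomizing slope and curvature is enough, and neither a causal graph nor a cost model has to be specified.

These guarantees have limits. Agents must respond exactly, each to her own randomized classifier, and such randomization will not be acceptable in every application. Hard thresholds lie outside $\mathcal F_\lambda$. The constants in Section 4 grow quickly with $d$, and our guarantees concern samples rather than computation. Two questions remain open. One is the boundary case $\lambda=1$. The other is the exact regret exponent against all of $\mathcal F_\lambda$ for bounded agents, which we place between $(d+1)/(d+2)$ and $(2d+1)/(2d+2)$.

## A Missing Proofs

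*Proof of Theorem 5.1(a).* Let $\psi$ be smooth and supported in the interior of $B_1$, with $\psi(x)=\langle e_1,x\rangle$ on $B_{1/2}$. Choose $\kappa\in(0,\frac12]$ with $\kappa|\nabla\psi|\le\frac12$ and $\kappa\|\nabla^2\psi\|\le\lambda$. Set $\rho=16\varepsilon/\kappa^2$, which is at most $\frac14$ for small $\varepsilon$.

Pick $2\rho$-separated points $x_1,\dots,x_N\in B_1$. Pick $K=\Theta(\rho^{-d})$ slopes $z_i$, also $2\rho$-separated, with $\frac14\le|z_i|\le\frac12$. Write $\psi_{ij}(x)=\psi((x-x_j-z_i)/\rho)$.

The population is uniform over $N$ agents and is indexed by signs $s\in\{\pm1\}^{K\times N}$. Agent $j$ has cost $|x-x_j|^2/2$ and Bernoulli labels with

$$y_j=\tfrac12+\kappa\rho\sum_is_{ij}\psi_{ij}.$$

This function is $1$-Lipschitz, lies within $\rho/2$ of $\frac12$, and equals $\frac12$ at $x_j$. The class consists of the functions

$$f_{i,t}(x)=\langle z_i,x\rangle+\kappa\rho^2\sum_jt_j\psi_{ij}(x),\qquad i\le K,\quad t\in\{\pm1\}^N .$$

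They lie in $\mathcal F_\lambda$, and $\log(K2^N)\le CN$. The first-order condition shows that agent $j$ responds to $f_{i,t}$ with $x_j+z_i+\kappa\rho t_je_1$. Hence

$$I(f_{i,t})=\frac{16\varepsilon}N\sum_js_{ij}t_j .$$

Let $\hat t_i$ maximize $\hat I(f_{i,\cdot})$. When all estimates are $\varepsilon$-accurate, $\sum_js_{ij}\hat t_{ij}\ge7N/8$ for every $i$. For uniformly random $s$, a procedure that succeeds with probability $2/3$ therefore has

$$\mathbb E\sum_{i,j}s_{ij}\hat t_{ij}\ge\Big(\frac23\cdot\frac78-\frac13\Big)KN=\frac{KN}4 .$$

Reveal the index $j$ of each arriving agent, which can only help the procedure. Responses do not depend on $s$, and each label depends on at most one known coordinate of $s$. So the posterior on $s$ remains a product measure. Let $\bar s$ be its mean. By Bayes' rule, each observation changes at most one coordinate of $\bar s$, by at most $\rho/(1-\rho)\le2\rho$. Since $\bar s$ is a martingale started at $0$, after $n$ agents we have $\mathbb E\sum\bar s_{ij}^2\le4\rho^2n$. By Cauchy–Schwarz,

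$$\frac{KN}4\le\mathbb E\sum_{i,j}|\bar s_{ij}|\le\sqrt{4KN\rho^2n}.$$

Thus $n\ge KN/(64\rho^2)\ge c_0N\varepsilon^{-(d+2)}$. ∎

*Proof of Theorem 5.1(b).* We use the bandit lower bound of Auer et al. (2002, Appendix A). There is a universal $c_1>0$ with the following property. Suppose one of $K\ge2$ Bernoulli arms, chosen uniformly, has mean $\frac12+\rho$ and the others have mean $\frac12$. If $\rho\le\frac14$ and $n\rho^2\le c_1K$, then every algorithm has expected regret at least $c_1\rho n$ over $n$ rounds.

Let $n=\lfloor T/N\rfloor$. Let $\psi$ be smooth, equal to $1$ on $B_1$, and supported in $B_2$. Choose $\kappa\in(0,1)$ so that $\langle z,x\rangle\psi(x)\in\mathcal F_\lambda$ whenever $|z|\le\kappa$. Take $\rho$ to be a small constant times $n^{-1/(d+2)}$. Then $B_\kappa$ contains $K=\Theta(\rho^{-d})$ slopes $z_i$ that are $2\rho$-separated, with $K\ge2$ and $n\rho^2\le c_1K$.

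Choose points $x_1,\dots,x_N$ at mutual distance at least $5$. The class consists of the $K^N$ functions

$$\sum_j\langle z_{i_j},x-x_j\rangle\,\psi(x-x_j),\qquad i_1,\dots,i_N\le K .$$

Present $N$ blocks of $n$ agents, and fill any remaining rounds with immobile agents. In block $j$, every agent has cost $|x-x_j|^2/2$ and Bernoulli labels with

$$y(x)=\tfrac12+\big(\rho-|x-x_j-z_{i_j^*}|\big)_+ ,$$

where the indices $i_j^*$ are independent and uniform. One member of the class earns $\frac12+\rho$ in every round of every block.

Any response in block $j$ lies in at most one of the open balls of radius $\rho$ about the points $x_j+z_i$. Its label can be simulated by pulling the corresponding arm, or any arm if there is none, and replacing the result by a fair coin with a known probability. The pull earns at least as much as the label in expectation. Each block therefore contributes regret at least $c_1\rho n$. The total is $\Omega(T^{(d+1)/(d+2)}N^{1/(d+2)})$. ∎
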